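\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\uF}{\underline{\mathsf{F}}}
\newcommand{\hF}{\widehat{\mathsf{F}}}
\newcommand{\uR}{\underline{R}}
\newcommand{\uP}{\underline{P}}
\newcommand{\oP}{\overline{P}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathsf{d}}

\title{\bf Optimal Value-Policy Iterations\\ from Ordinary to Interval Markov Decision Processes}
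\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval Markov decision process (IMDP) with continuous action-space can be solved by interconnecting its value iterations with a gradient method for the policy. We determine how the best possible speed depends on the amount of uncertainty. Let $H$ be the effective horizon, $\kappa$ the condition number of the policy optimization problems, and $\omega$ the squared Hellinger diameter of the sets of admissible transitions. With $J=1+\omega H$, we show that
\[
\min\{J\kappa,\sqrt{JH\kappa}\}
\]
rounds of gradient evaluations are necessary and sufficient, up to logarithmic factors. The upper bound comes from a Lyapunov argument based on the monotonicity of the value iterations. For $\omega\le 1/H$, it saves a factor of at least $\sqrt H$ over solving every Bellman update by an accelerated method. The lower bound holds for all randomized algorithms. Already for ordinary Markov decision processes, it shows that $\sqrt{H\kappa}$ is optimal when $\kappa\ge H$, and that the number of rounds cannot be accelerated when $\kappa\le H$.
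\end{abstract}

\section{Introduction}

\paragraph*{Motivation and Problem Statement}
Dynamic programming reduces the control of a Markov decision process (MDP) to a sequence of optimization problems over the actions~\cite{Put}. The same reduction works when the transition probabilities are only known to lie in given sets~\cite{Iye,NE}, and in particular for interval Markov decision processes (IMDPs)~\cite{GLD}. With a continuous action-space, each of these problems needs an iterative solver of its own~\cite{DLML}. If the effective horizon is $H=1/(1-\gamma)$ and the problems have condition number $\kappa$, then nesting Nesterov's method inside the value iterations takes about $H\sqrt\kappa$ rounds, each of which evaluates a gradient at every state.

Several works interleave the two loops. Jafarpour and Coogan~\cite{JC} view the value iterations of an IMDP as a monotone contracting plant, and $\ell$ projected gradient steps as its feedback controller. Their error bound has a residual term that does not vanish for fixed $\ell$. Other first-order schemes for robust MDPs appear in~\cite{GK,LLZ}. For ordinary MDPs with smooth regularizers, Lan~\cite{Lan} obtains $\sqrt{H\kappa}$ rounds, up to logarithms, by policy mirror descent with policy evaluation. See~\cite{JL} for general action-spaces and~\cite{LLW} for one-step evaluation. The analysis in~\cite{Lan} averages over a fixed state distribution of an optimal policy. In an IMDP that distribution changes whenever the adversary changes its response.

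This leaves three questions. Can interleaving beat nesting in the presence of uncertainty? How many gradient steps should be taken per value update? And what is the limit of all such schemes, even for ordinary MDPs?

\paragraph*{Contributions}
We answer these questions in terms of one parameter $\omega\in[0,2]$, which is the squared Hellinger diameter of the admissible transitions up to a factor of four. Set
\begin{equation}\label{eq:T}
J=1+\omega H,\qquad \mathcal T=\min\{J\kappa,\sqrt{JH\kappa}\}.
\end{equation}
Our first main result, Theorem~\ref{thm:upper}, computes an $\varepsilon$-optimal policy in $O(\mathcal T\log(H/\varepsilon))$ rounds. When $J\kappa\ge H$, the method takes $\ell=\lceil\sqrt{J\kappa/H}\rceil$ accelerated steps per value update. The same theorem shows that, for smooth and strongly concave policy problems, the iteration of~\cite{JC} converges to the exact optimal value for every $\ell\ge1$. Theorem~\ref{thm:pivot} treats general concave/convex transition bounds.

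Our second main result, Theorem~\ref{thm:lower}, shows that every randomized algorithm needs $\Omega(\mathcal T/\log\kappa)$ rounds, even with unlimited computation between rounds. Thus uncertainty is essentially free up to $\omega=1/H$, which includes all intervals of relative width $H^{-1/2}$. Beyond that threshold its price is given by~\eqref{eq:T}.

\section{Notations and Mathematical Preliminary}

We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Proj_A$ for the Euclidean projection onto $A$. Powers, products, maxima and inequalities of vectors are entrywise, $p\cdot v$ is the inner product, and a scalar in a vector relation stands for a constant vector. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\varepsilon\in(0,1/2]$.

For a compact convex set $A\subset\real^m$ and $0<c\le L$, let $\mathcal F_{c,L}$ be the set of $c$-strongly concave and $L$-smooth functions on $A$. These satisfy
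\[
-\tfrac L2\|b-a\|^2\le f(b)-f(a)-\nabla f(a)\cdot(b-a)\le-\tfrac c2\|b-a\|^2 .
\]
We set $\kappa=L/c$. If $a^+$ maximizes a $\Gamma$-strongly concave function $f$ over $A$, then
\begin{equation}\label{eq:three}
f(a^+)\ge f(b)+\tfrac\Gamma2\|b-a^+\|^2\qquad\text{for all }b\in A.
\end{equation}

For probability vectors $p,p'$ on a finite set $S$, define
\[
\dist(p,p')=\sum_{s\in S}\frac{(p(s)-p'(s))^2}{\max\{p(s),p'(s)\}},\qquad\text{with }\tfrac00=0.
\]
This number lies between $\|\sqrt p-\sqrt{p'}\|^2$ and $4\|\sqrt p-\sqrt{p'}\|^2$, and it is at most $\|p-p'\|_1$. We need a change-of-measure inequality of a standard type.

\begin{lemma}[Change of measure]\label{lem:hel}
If $\dist(p,p')\le\omega$ and $f\in[0,1]^S$, then $(p\cdot f)^2\le p'\cdot f^2+3\omega$.
\end{lemma}
\begin{proof}
Let $\mu=p'\cdot f$, $\sigma^2=p'\cdot f^2-\mu^2$, and $x=p\cdot f-\mu=(p-p')\cdot(f-\mu)$. We have $\max\{p,p'\}\le2p'+(p-p')^2/\max\{p,p'\}$, so the Cauchy--Schwarz inequality gives $x^2\le\omega(2\sigma^2+\omega)$. Hence
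\[
(p\cdot f)^2-\mu^2\le2|x|\le2\sqrt{2\omega(\sigma^2+\omega/2)}\le\sigma^2+\tfrac52\omega.\qedhere
\]
\end{proof}

\section{Interval Markov Decision Process}

An IMDP has a finite state set $S$, a compact convex action-space $A\subset\real^m$, a discount factor $\gamma\in(0,1)$, transition bounds $0\le\uP(s',s,a)\le\oP(s',s,a)\le1$, and reward intervals with lower endpoints $\uR(s,a)\in[0,1]$. All data are continuous in $a$. The set $\Delta_{s,a}$ of probability vectors between $\uP(\cdot,s,a)$ and $\oP(\cdot,s,a)$ is assumed nonempty. The pessimistic Bellman-policy operator is
\[
\uF_s(v,a)=\uR(s,a)+\gamma\min_{p\in\Delta_{s,a}}p\cdot v,\qquad \uF(v,\pi)(s)=\uF_s(v,\pi(s)).
\]
For each policy $\pi\in A^S$, the map $\uF(\cdot,\pi)$ is monotone and is a $\gamma$-contraction in the $\ell_\infty$-norm. Its fixed point $V_\pi$ is the pessimistic value of $\pi$. The optimal value $V^*\in[0,H]^S$ is the fixed point of $\max_\pi\uF(\cdot,\pi)$, and $V^*=V_{\pi^*}$ for some policy $\pi^*$~\cite{GLD,JC}. A policy is \emph{$\varepsilon$-optimal} if $V_\pi\ge V^*-\varepsilon$. We say that $\pi$ \emph{certifies} $v$ if $0\le v\le\uF(v,\pi)$. By monotonicity, this implies $v\le V_\pi\le V^*$.

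\begin{assumption}[Concave policy problems]\label{ass}
For all $s\in S$ and $v\in[0,H]^S$, we have $\uF_s(v,\cdot)\in\mathcal F_{c,L}$.
\end{assumption}

The analysis in~\cite{JC} rests on this property. It holds, for instance, if $\uR(s,\cdot)\in\mathcal F_{c,L}$ and the intervals have action-independent radii around a transition kernel that is affine in $a$. Contrary to a claim in~\cite[Section IV-A]{JC}, it does not follow from concavity of $\uP$ and convexity of $\oP$.

\begin{example}[Affine bounds without concavity]\label{ex}
Let $A=[0,1]$ and $v=(1,0)$, and let the two transition intervals of a state be $[a/2,1]$ and $[0,(1+a)/2]$. Then $\min_pp\cdot v=\max\{a,1-a\}/2$. No smooth reward makes $\uF_s(v,\cdot)$ concave. Section~\ref{sec:pivot} covers such models.
\end{example}

\begin{definition}[Ambiguity]
An IMDP has \emph{ambiguity at most} $\omega\in[0,2]$ if $\dist(p,p')\le\omega$ for all $s$, all $a$, and all $p,p'\in\Delta_{s,a}$.
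\end{definition}

Ordinary MDPs have $\omega=0$. If $\oP\le(1+\eta)\uP$, then the ambiguity is at most $\eta^2$. In general it is at most $\max_{s,a}\sum_{s'}(\oP-\uP)^2/\oP$. For Bernstein-type confidence intervals built from $M$ samples on $d$ successors, this is of order $d/M$ up to logarithms.

\begin{definition}[Rounds]
A \emph{query} $(s,a)$ reveals the reward and transition bounds of state $s$ in an arbitrarily small neighborhood of $a\in A$. A \emph{round} consists of at most $Q$ simultaneous queries at each state. Between rounds, an algorithm may perform any computation on all previous answers.
\end{definition}

Our algorithms use only values and first derivatives. They have $Q=1$, except in Section~\ref{sec:pivot}.

\section{Fast estimation of optimal policies}

\subsection{Controllers with memory}

We describe a gradient method by a dissipation inequality.

\begin{definition}[Memory]\label{def:memory}
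A \emph{controller} maps a function $f\in\mathcal F_{c,L}$ and an internal state $z\in A$ to an output $x\in A$ and a new state $z^+\in A$. It has \emph{memory} $g\ge1$ if it always satisfies
\begin{equation}\label{eq:diss}
f(b)-f(x)\le\tfrac c2\big((g-1)\|b-z\|^2-g\|b-z^+\|^2\big)\qquad\text{for all }b\in A.
\end{equation}
\end{definition}

By~\eqref{eq:three}, exact maximization has memory $1$. The \emph{gradient controller} applies $a\mapsto\Proj_A(a+\nabla f(a)/L)$ to $z$ a total of $\ell$ times and returns the result as both $x$ and $z^+$. The \emph{accelerated controller} is the method of similar triangles~\cite{GN}. Let $B_i=i(i+1)/4$, $\alpha_i=B_{i+1}-B_i$, $\tau_i=\alpha_i/B_{i+1}$ and $\Gamma_i=L+cB_i$. Starting from $x_0=z_0=z$, it computes
\begin{align*}
y_i&=(1-\tau_i)x_i+\tau_iz_i,\\
z_{i+1}&=\Proj_A\big(\Gamma_{i+1}^{-1}(\Gamma_iz_i+\alpha_icy_i+\alpha_i\nabla f(y_i))\big),\\
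x_{i+1}&=(1-\tau_i)x_i+\tau_iz_{i+1},
\end{align*}
and returns $(x,z^+)=(x_\ell,z_\ell)$. The next call starts from $z_\ell$ and not from $x_\ell$, as in gradient sliding~\cite{Lan16}.

\begin{proposition}[Memory of first-order controllers]\label{prop:memory}
For every $\ell\ge1$,
\begin{enumerate}
\item the gradient controller has a memory $g\le1+\kappa/\ell$;
\item the accelerated controller has a memory $g\le1+4\kappa/\ell^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Regarding part (i), the step $a^+$ from $a$ maximizes the minorant $\hat f(b)=f(a)+\nabla f(a)\cdot(b-a)-\frac L2\|b-a\|^2$. By~\eqref{eq:three} and strong concavity,
\begin{equation}\label{eq:step}
f(a^+)\ge\hat f(a^+)\ge f(b)-\tfrac{L-c}2\|b-a\|^2+\tfrac L2\|b-a^+\|^2 .
\end{equation}
In particular, $f$ does not decrease along the steps. Multiply the inequality of step $i\in[\ell]$ by $(1-1/\kappa)^{\ell-i}$ and sum. This gives~\eqref{eq:diss} with $g=(1-(1-1/\kappa)^\ell)^{-1}\le1+\kappa/\ell$.

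Regarding part (ii), let $f_i$ be the linearization of $f$ at $y_i$. The point $z_{i+1}$ maximizes the $\Gamma_{i+1}$-strongly concave function
\[
\Psi_i(b)=\alpha_i\big(f_i(b)-\tfrac c2\|b-y_i\|^2\big)-\tfrac{\Gamma_i}2\|b-z_i\|^2 .
\]
Since $x_{i+1}-y_i=\tau_i(z_{i+1}-z_i)$ and $B_{i+1}\tau_i^2\le1$, we have
\begin{align*}
B_{i+1}f(x_{i+1})-B_if(x_i)&\ge\alpha_if_i(z_{i+1})-\tfrac L2\|z_{i+1}-z_i\|^2\ge\Psi_i(z_{i+1})\\
&\ge\alpha_if(b)-\tfrac{\Gamma_i}2\|b-z_i\|^2+\tfrac{\Gamma_{i+1}}2\|b-z_{i+1}\|^2 .
\end{align*}
Summing over $i$ and dividing by $B_\ell$ gives~\eqref{eq:diss} with $g=1+\kappa/B_\ell$.
\end{proof}

\subsection{Convergence of the interconnection}

We place one controller at each state. Start from any $z^0\in A^S$ and any $v^0$ certified by a policy $\pi^0$, for example $v^0=0$. The \emph{value-policy iteration} is
\begin{equation}\label{eq:iter}
\begin{aligned}
(x^{k+1}(s),z^{k+1}(s))&=\text{controller}\big(\uF_s(v^k,\cdot),z^k(s)\big),\\
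v^{k+1}&=\max\{v^k,\uF(v^k,x^{k+1})\}.
\end{aligned}
\end{equation}
We set $\pi^{k+1}(s)=x^{k+1}(s)$ if $v^{k+1}(s)>v^k(s)$, and $\pi^{k+1}(s)=\pi^k(s)$ otherwise. By induction and monotonicity, $\pi^k$ certifies $v^k$. For the gradient controller with $z^0=\pi^0$, the ascent property makes the maximum in~\eqref{eq:iter} redundant. We then recover the iteration of~\cite{JC}, up to a shift of indices.

The storage terms in~\eqref{eq:diss} telescope when they are summed with fixed weights, but the adversary makes the relevant weights vary in time. The next lemma deals with this by raising the error to a power $q$ of order $J$. At that power the adversary acts almost like a fixed Markov chain. The storage then acquires a weight that depends on the error. By monotonicity this weight decreases, so the telescoping survives.

\begin{lemma}[Comparison lemma]\label{lem:comp}
Let $\gamma\in(0,1)$, $H=1/(1-\gamma)$, $\omega\ge0$, $g\ge1$ and $\iota\in\{0,1\}$. Let $P,P_0,P_1,\ldots$ be substochastic matrices with $(P_kf)^2\le Pf^2+3\omega$ for all $f\in[0,1]^S$. Suppose that $e^k,d^k\in\real^S_{\ge0}$ satisfy
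\begin{equation}\label{eq:rec}
e^{k+1}\le e^k,\qquad e^{k+1}+g\,d^{k+1}\le\gamma P_ke^{k+\iota}+(g-1)d^k
\end{equation}
for all $k\ge0$. Then, with $q=2+12\omega H$,
\[
\|e^k\|_\infty\le\sqrt{2H}\,\|e^0+d^0\|_\infty\exp\Big(-\frac{k}{2(1-\iota)H+2qg}\Big).
\]
\end{lemma}
\begin{proof}
Let $\theta=1-\gamma^q$. We have $\theta\ge1/H$, and $\gamma^{-q}\ge1+q/H$ implies
\begin{equation}\label{eq:theta}
3\omega\gamma^q\le\theta/4,\qquad q/\theta\le q+H .
\end{equation}
Define $Y^k=(e^k)^q$ and $Z^k=q(e^k)^{q-1}d^k$, and put $y=\gamma P_ke^{k+\iota}$. Convexity of $t\mapsto t^q$ and both inequalities in~\eqref{eq:rec} give
\[
y^q\ge Y^{k+1}+q(e^{k+1})^{q-1}(y-e^{k+1})\ge Y^{k+1}+gZ^{k+1}-(g-1)Z^k .
\]
For every $e\ge0$, Jensen's inequality and the hypothesis on $P_k$ give $(P_ke)^q\le(P_ke^{q/2})^2\le Pe^q+3\omega\|e\|_\infty^q$. Using~\eqref{eq:theta} and $Y^{k+\iota}\le Y^k$, we obtain
\begin{equation}\label{eq:lin}
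Y^{k+1}+gZ^{k+1}-(g-1)Z^k-\gamma^qPY^{k+\iota}\le\tfrac\theta4\|Y^k\|_\infty .
\end{equation}

Next we filter in time. Let $\bar Y^{-1}=Y^0$ and $g\bar Y^k=(g-1)\bar Y^{k-1}+Y^k$ for $k\ge0$. Since $Y^k$ is nonincreasing, $Y^k\le\bar Y^k$. Define
\[
X^k=\bar Y^k+Z^k-\gamma^qP\bar Y^{k-1+\iota}.
\]
The left side of~\eqref{eq:lin} equals $gX^{k+1}-(g-1)X^k$.

Let $E=\|e^0+d^0\|_\infty^q$. Let $\rho=1-\frac12\min\{1/g,\theta\}$ if $\iota=0$, and $\rho=1-\frac1{2g}$ if $\iota=1$. We claim that
\[
X^k\le E\rho^k,\qquad\bar Y^k\le\tfrac{2E}\theta\rho^k .
\]
For $k=0$ this follows from $Y^0+Z^0\le(e^0+d^0)^q$. If it holds for $k$, then~\eqref{eq:lin} gives
\[
X^{k+1}\le\big(1-\tfrac1g+\tfrac1{2g}\big)E\rho^k\le E\rho^{k+1}.
\]
Hence $\|\bar Y^{k+1}\|_\infty\le E\rho^{k+1}+(1-\theta)\|\bar Y^{k+\iota}\|_\infty$. For $\iota=0$ the right side is at most $\frac{2E}\theta(1-\frac\theta2)\rho^k\le\frac{2E}\theta\rho^{k+1}$. For $\iota=1$, rearranging gives $\|\bar Y^{k+1}\|_\infty\le\frac E\theta\rho^{k+1}$. This proves the claim.

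Finally, take $q$-th roots in $Y^k\le\frac{2E}\theta\rho^k$. We have $(2/\theta)^{1/q}\le\sqrt{2H}$, and $\max\{qg,q/\theta\}\le H+qg$ by~\eqref{eq:theta}.
\end{proof}

\begin{theorem}[Value-policy iterations]\label{thm:upper}
Consider an IMDP with ambiguity at most $\omega$ that satisfies Assumption~\ref{ass}. Then,
\begin{enumerate}
\item for every controller with memory $g$, the iteration~\eqref{eq:iter} satisfies
\[
v^k\le V_{\pi^k}\le V^*\le v^k+8H^{3/2}\exp\Big(-\frac k{2H+24Jg}\Big);
\]
\item the accelerated controller with $\ell=\lceil\sqrt{J\kappa/H}\rceil$ gives an $\varepsilon$-optimal policy after $O(H\log(H/\varepsilon))$ value updates and $O((H+\sqrt{JH\kappa})\log(H/\varepsilon))$ rounds;
\item by reusing each query in several value updates, one obtains an $\varepsilon$-optimal policy in $O(J\kappa\log(H/\varepsilon))$ rounds.
\end{enumerate}
In particular, $O(\mathcal T\log(H/\varepsilon))$ rounds suffice to compute an $\varepsilon$-optimal policy and a vector within $\varepsilon$ of $V^*$.
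\end{theorem}
\begin{proof}
Regarding part (i), let $e^k=V^*-v^k$ and $d^k(s)=\frac c2\|z^k(s)-\pi^*(s)\|^2$. Then $0\le e^{k+1}\le e^k\le H$. The function $\uR(s,\cdot)=\uF_s(0,\cdot)$ is $c$-strongly concave with values in $[0,1]$. Evaluating it at midpoints shows that $c\|a-b\|^2\le8$ on $A$, so $d^0\le4$.

Let row $s$ of $P_k$ minimize $p\cdot v^k$ over $\Delta_{s,\pi^*(s)}$. Since this row is also admissible for $V^*$,
\begin{equation}\label{eq:adv}
V^*-\uF(v^k,\pi^*)\le\gamma P_ke^k .
\end{equation}
Adding~\eqref{eq:diss} with $b=\pi^*(s)$ gives~\eqref{eq:rec} with $\iota=0$. By Lemma~\ref{lem:hel}, we can apply Lemma~\ref{lem:comp} with $P=P_0$. It remains to note that $q\le12J$ and $\sqrt{2H}(H+4)\le8H^{3/2}$.

Regarding part (ii), Proposition~\ref{prop:memory} gives $Jg\le J+4H\le7H$. Each value update takes at most $\ell+1$ rounds.

Regarding part (iii), query $z=z^k(s)$ once at each state $s$. The answers determine, for all $v\in[0,H]^S$, the minorants
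\[
\hF_s(v,a)=\uF_s(v,z)+\nabla_a\uF_s(v,z)\cdot(a-z)-\tfrac L2\|a-z\|^2\le\uF_s(v,a).
\]
They are continuous in $v$, because smoothness makes the directional derivative a uniform limit of difference quotients. Starting from $v^k$, repeat the update $v(s)\leftarrow\max\{v(s),\max_a\hF_s(v,a)\}$ and store the improving actions. This uses no queries. The iterates are certified and nondecreasing. Their limit $v^{k+1}$ is certified by any limit point of the stored policies, and $v^{k+1}(s)\ge\max_a\hF_s(v^{k+1},a)$. Let $z^{k+1}(s)$ attain this maximum.

The second inequality in~\eqref{eq:step}, together with~\eqref{eq:adv} at $v^{k+1}$, gives~\eqref{eq:rec} with $\iota=1$ and $g=\kappa$. Lemma~\ref{lem:comp} yields $\|e^k\|_\infty\le8H^{3/2}\exp(-k/(24J\kappa))$.

For the last statement, use (ii) if $J\kappa\ge H$, and (iii) otherwise.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
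\item \emph{(Comparison with the literature)}: With the gradient controller, part (i) removes the residual error of~\cite{JC} and gives the time constant $O(H+J\kappa/\ell)$. For $\omega=0$, part (ii) has the order obtained in~\cite{Lan}, with a single logarithm and without policy evaluation.
\item \emph{(Other ambiguity sets)}: The proof does not use the interval structure of $\Delta_{s,a}$. It applies to any rectangular robust MDP that satisfies Assumption~\ref{ass}, and it involves only the ambiguity at the optimal actions.
\item \emph{(Optimistic policies)}: Suppose that the optimistic operator, with $\max_p$ in place of $\min_p$, satisfies Assumption~\ref{ass}. Then~\eqref{eq:adv} holds with the fixed matrix of maximizers at the optimal value. The theorem therefore holds with $J=1$, however wide the intervals are.
\end{enumerate}
\end{remark}

\subsection{Concave/convex transition bounds}\label{sec:pivot}

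We now drop Assumption~\ref{ass} and consider the concave/convex models of~\cite{DLML}, which include the action-space relaxations of~\cite{JC}. We combine the decomposition in~\cite[Theorem 3.2]{DLML} with a regular splitting of the kind used in~\cite[Section 6.3]{Put}. Here uncertainty is measured by the mass that the lower bounds leave unassigned.

\begin{theorem}[Concave/convex bounds]\label{thm:pivot}
Suppose that, for every state $s$,
\begin{enumerate}
\item $\uR(s,\cdot)\in\mathcal F_{c,L_R}$;
\item $\uP(s',s,\cdot)$ is concave, $\oP(s',s,\cdot)$ is convex, and both are $L_{s',s}$-smooth, with $\sum_{s'}L_{s',s}\le L_P$;
\item $\sum_{s'}\uP(s',s,\cdot)\ge1-\xi$, where $\xi\in[0,1]$, and the two bounds differ for at most $Q\ge1$ successors $s'$.
\end{enumerate}
Let $\kappa=(L_R+2HL_P)/c$ and $J_1=1+\xi H$. Then an $\varepsilon$-optimal policy can be computed in $O((H+\sqrt{J_1H\kappa})\log^2(H/\varepsilon))$ rounds of $Q$ queries per state.
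\end{theorem}
\begin{proof}
Abbreviate $\uP=\uP(\cdot,s,a)$ and $\oP=\oP(\cdot,s,a)$. By linear programming duality,
\[
\min_{p\in\Delta_{s,a}}p\cdot w=\max_{\lambda\in\real}\big\{\lambda+\uP\cdot(w-\lambda)_+-\oP\cdot(\lambda-w)_+\big\}.
\]
The expression in braces is concave and piecewise linear in $\lambda$. Its breakpoints are among the values $w(j)$ at the uncertain successors $j$. So it suffices to try $\lambda=w(j)$ for at most $Q$ fixed states $j$. Denote the resulting expressions by $\psi_{s,j}(w,a)$.

Let $w$ be certified, $\gamma'=\gamma(1-\xi/2)$ and $h=1/(1-\gamma')$. Note that $hJ_1\le3H$. For $w\le v\le V^*$, define
\[
\Phi_{s,j}(v,a)=\uR(s,a)+\gamma\psi_{s,j}(w,a)+\gamma'\uP\cdot(v-w).
\]
Then $\Phi_{s,j}(v,a)\le\uF_s(v,a)$ and $\Phi_{s,j}(v,\cdot)\in\mathcal F_{c,c\kappa}$. The monotone contraction with entries $\max\{w(s),\max_{j,a}\Phi_{s,j}(v,a)\}$ has a fixed point $U$ with $w\le U\le V^*$.

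Run one accelerated controller on each $\Phi_{s,j}(v^k,\cdot)$, with $\ell=\lceil\sqrt{\kappa/h}\rceil$. Start from $v^0=w$ and set $v^{k+1}(s)=\max\{v^k(s),\max_j\Phi_{s,j}(v^k,x^{k+1}_{s,j})\}$. The iterates are certified and lie below $U$. Put $e^k=U-v^k$. If $U(s)>w(s)$, choose $(j,a)$ with $\Phi_{s,j}(U,a)=U(s)$, let $d^k(s)=\frac c2\|z^k_{s,j}-a\|^2$, and let row $s$ of $P$ be $\uP(\cdot,s,a)$. Otherwise $e^k(s)=0$, and we set $d^k(s)$ and row $s$ of $P$ to zero. Lemma~\ref{lem:comp} applies with discount $\gamma'$, $\omega=0$, $\iota=0$ and $P_k=P$. Thus $v^k\ge U-\varepsilon/(4J_1)$ after $O((h+\sqrt{h\kappa})\log(H/\varepsilon))$ rounds.

Now let $s$ maximize $V^*-U$, let $a=\pi^*(s)$, and let $p\in\Delta_{s,a}$ minimize $p\cdot w$. We have $U(s)\ge\uR(s,a)+\gamma p\cdot w+\gamma'\uP\cdot(U-w)$. With $r=\gamma'\|\uP\|_1$, it follows that
\begin{align*}
\|V^*-U\|_\infty&\le(\gamma p-\gamma'\uP)\cdot(V^*-w)+\gamma'\uP\cdot(V^*-U)\\
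&\le(\gamma-r)\|V^*-w\|_\infty+r\|V^*-U\|_\infty .
\end{align*}
Since $H(1-r)\le2J_1$, we get $\|V^*-U\|_\infty\le(1-\frac1{2J_1})\|V^*-w\|_\infty$. Start from $w=0$ and replace $w$ by the computed vector $\lceil2J_1\ln(2H/\varepsilon)\rceil$ times. The final error is at most $\varepsilon$, and $hJ_1\le3H$ gives the stated number of rounds.
\end{proof}

\section{Limits of iteration-distributed optimization}

In this section, we show that no algorithm improves on Theorem~\ref{thm:upper} by more than logarithmic factors.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $H,\kappa\ge C$, $\omega\in[0,2]$ and $Q\ge1$, there is a finite family of IMDPs with horizon $H$, sharing $S$, $A$ and affine transition bounds, such that
\begin{enumerate}
\item each member has ambiguity at most $\omega$, has $C^\infty$ rewards, and satisfies Assumption~\ref{ass} with $L=1$ and $c=1/\kappa$, and $\log|S|=O(\log\kappa\cdot\log(QH))$;
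\item if a randomized algorithm with $Q$ queries per state and round returns, on each member and with probability at least $1/2$, a $c$-optimal policy or a vector within $c$ of $V^*$, then it uses $\Omega(\mathcal T/\log\kappa)$ rounds.
\end{enumerate}
\end{theorem}

The instances hide a long path that must be discovered backward, one segment at a time. Testing an edge requires solving a convex program. A policy can avoid the test by spreading its probability over several edges, so we arrange each segment as a tree in which spreading loses the path almost surely. Strong concavity and discounting erode the advantage of the hidden path within about $\min\{\kappa,H/J\}$ steps. The adversary restores this advantage about $J$ times, by sending a policy back to repeat its mistakes.

\subsection{Hidden-path IMDPs}

Define
\[
\xi=\min\Big\{\frac\omega2,\frac1C\Big\},\qquad h=\frac1{1-\gamma(1-\xi)},\qquad\hat J=\frac Hh=1+\gamma\xi H,\qquad r=\min\{\kappa,h\}.
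\]
Then $r\ge C/2$ and $\hat J$ is within a constant factor of $J$. Hence $\hat J\sqrt{\kappa r}=\Omega(\mathcal T)$. Further, let
\begin{gather*}
D=\lceil4\ln(4r)\rceil,\qquad n=\lfloor2^{-23}r/D\rfloor,\qquad B=\lceil\hat J/8\rceil,\qquad K=nB,\\
N=2\lceil2\sqrt{\kappa/r}\rceil,\qquad b=32D^2QK^2,\qquad\delta=8nDc .
\end{gather*}
We choose $C$ large enough that $n\ge2$.

\emph{States.} A \emph{label} is an element $\lambda\in[b]^{2D}$. A \emph{tree} is a complete $b^2$-ary tree of depth $D$, with its leaves indexed by the labels. A \emph{slot} is a pair $\chi\in[2D]\times[b]$, and the label $\lambda$ \emph{selects} the $2D$ slots $(i,\lambda_i)$. For each \emph{block} $\beta\in[B]$ and each slot $\chi$, there is a separate network with levels $0,\ldots,n$:
\begin{itemize}
\item Level $0$ has one state for each label, called a \emph{room}.
\item Each level $i\in[n-1]$ has one tree for each label.
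\item Level $n$ has a single tree, whose root is called the \emph{gate} $(\beta,\chi)$.
\end{itemize}
In every tree of level $i$, leaf $\lambda$ is identified with the root of tree $\lambda$ of level $i-1$, or with room $\lambda$ if $i=1$. The non-leaf vertices of the trees are called \emph{nodes}.

\emph{Transitions.} An action is a pair $a=(t,x)$. Here $t$ is a probability vector on $[b^2]$, and $x$ lies in the unit ball of $\real^{b^2NM}$, with $M$ chosen later. A node moves to its $j$-th child with probability exactly $t_j$. Room $\lambda$ of network $(\beta,\chi)$ stays in place with probability exactly $1-\xi$. It has the interval $[0,\xi]$ toward the gate $(\beta,\chi)$ and, if $\beta\ge2$, toward each gate $(\beta-1,\chi')$ with $\chi'$ selected by $\lambda$. All other transitions have probability zero. The ambiguity is at most $2\xi\le\omega$.

\emph{Open edges.} Fix a label $\sigma_0$. Draw independent uniform labels $\sigma_\beta$ and $\lambda_{\beta,\chi,i}$ for all $\beta$, $\chi$ and $i\in[n-1]$, and put $\lambda_{\beta,\chi,0}=\sigma_{\beta-1}$. In network $(\beta,\chi)$, the following edges are \emph{open}:
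\begin{itemize}
\item at level $i\in[n-1]$, the path from the root of tree $\lambda_{\beta,\chi,i}$ to its leaf $\lambda_{\beta,\chi,i-1}$;
\item at level $n$, the path from the gate to the leaf $\lambda_{\beta,\chi,n-1}$, provided that $\sigma_\beta$ selects $\chi$. Such a gate is called \emph{live}.
\end{itemize}
All other edges are \emph{closed}.

\emph{Rewards.} Split the coordinates of $x$ into groups of size $M$, indexed by $(j,i)\in[b^2]\times[N]$. For each node $s$, let $u_{s,j,i}$ have independent uniform entries $\pm M^{-1/2}$ in group $(j,i)$ and zeros elsewhere. Put $u_{s,j,N+1}=0$. With $\alpha=N^{-1/2}$ and $\eta=\alpha/(8N)$, consider the affine \emph{pieces}
\begin{equation}\label{eq:piece}
\alpha(2t_j-1)+u_{s,j,i}\cdot x-i\eta .
\end{equation}
Here $i\in[N]$ if edge $(s,j)$ is open, and $i\in[N+1]$ if it is closed. Let $f_s$ be the maximum of $0$ and all pieces of $s$, defined on the whole space. With $\mu=\eta/64$, take its Moreau envelope $\min_{a'}\{f_s(a')+\|a-a'\|^2/(2\mu)\}$. Convolve it with a fixed symmetric $C^\infty$ density supported in the ball of radius $\mu$, and multiply by $8/\alpha$. Call the result $\phi_s$.

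The reward at a node is
\[
\uR(s,a)=c\big(1-\tfrac12\|a\|^2\big)-\delta\phi_s(a).
\]
The reward at a room is $-\frac c2\|a-a_0\|^2$ for a fixed $a_0\in A$. In block $1$, we subtract a further $\delta/h$ at every room whose label differs from $\sigma_0$. At the end we add $1/2$ to all rewards. This shifts all values equally, so we omit it from the calculations.

\begin{lemma}[Penalties]\label{lem:pen}
Each $\phi_s$ is convex, $C^\infty$ and $2^{12}N^2$-smooth, and $0\le\phi_s\le2^{12}N^2$ on $A$. Moreover,
\begin{enumerate}
\item if $(s,j)$ is closed and $t_j\ge3/4$, then $\phi_s(t,x)\ge1$;
\item if $(s,j)$ is open, then $\phi_s$ vanishes at some action with $t_j=1$;
\item deleting pieces, each of which lies at least $\eta/2$ below $0$ or below a retained piece at $a$, does not change $\phi_s$ near $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pieces are $2$-Lipschitz. Hence the envelope is convex, nonnegative and $1/\mu$-smooth, it lies between $f_s-2\mu$ and $f_s$, and the minimizer $a'$ is within $2\mu$ of $a$. The convolution increases it by an amount in $[0,2\mu]$. The first assertions follow from $8/(\alpha\mu)=2^{12}N^2$ and $f_s\le2$ on $A$.

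Regarding part (i), piece $N+1$ is at least $\alpha/2-(N+1)\eta\ge\alpha/4$, and $2\mu\le\alpha/8$. Regarding part (ii), take $t_j=1$ and the unit vector $x=-\alpha\sum_{i\in[N]}u_{s,j,i}$. All pieces are at most $-\eta$ there, so $f_s$ vanishes within distance $\eta/2$. Regarding part (iii), the deleted pieces do not affect $f_s$ within distance $4\mu$ of $a$. These values determine $\phi_s$ within distance $\mu$ of $a$.
\end{proof}

We say that a policy \emph{misses} a tree if it gives probability less than $3/4$ to every open edge of that tree. In particular, every policy misses a tree that has no open edges.

\begin{lemma}[Values of the gates]\label{lem:val}
Let $W_\beta=\delta(\hat J/2-2(\beta-1))$. Then $W_\beta>2c$ for all $\beta\in[B]$, and
\begin{enumerate}
\item $V^*\ge0$ at every live gate;
\item if $\pi$ misses the tree rooted at the gate $(\beta,\chi)$, then $V_\pi(\beta,\chi)\le-W_\beta$.
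\end{enumerate}
\end{lemma}
\begin{proof}
Since $\beta-1<\hat J/8$, we have $W_\beta>\hat J\delta/4>2c$.

Regarding part (i), consider the networks of the live gates. In each of them, take the nodes on the open paths and the room $\sigma_{\beta-1}$. Play the actions of Lemma~\ref{lem:pen}(ii) at these nodes and $a_0$ at these rooms. The process stays in this set of states whatever the adversary does. All its rewards are nonnegative, because $\|a\|^2\le2$ on $A$.

Regarding part (ii), we use induction on $\beta$. Suppose that $w=V_\pi(\beta,\chi)>-W_\beta$. Put $\rho=\gamma\xi h=1-1/\hat J$ and $y_0=\rho w-\delta$. The value of a room is $h$ times its reward plus $\rho$ times the least value among the gates to which it leads. So room $\sigma_{\beta-1}$ of this network has value at most $\rho w=y_0+\delta$.

Every other room has value at most $y_0$. For $\beta=1$, this follows from its reward. For $\beta\ge2$, the room leads to a gate of block $\beta-1$ that is not live, and $\rho\ge1/2$. By the induction hypothesis, its value is at most $-\rho W_{\beta-1}=-\rho W_\beta-2\rho\delta\le y_0$.

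We have $y_0\ge-W_1-\delta\ge-\frac32\hat J\delta$. With $\zeta=c+3\delta/(2h)$, it follows that
\[
c+\gamma y\le y+\zeta\qquad\text{for all }y\ge y_0 .
\]
Consider a tree whose leaves have value at most $y\ge y_0$, except for one special leaf with value at most $y+\delta$. All rewards are at most $c$. So a node at height $i$ has value at most $y+\delta+i\zeta$, and at most $y+i\zeta$ if it is not an ancestor of the special leaf. If $\pi$ misses the tree, then the ancestor at height $i$ has value at most $y+(3/4)^i\delta+i\zeta$. This follows by induction on $i$: either the edge toward the special leaf has probability less than $3/4$, or it is closed and the node pays a penalty of at least $\delta$.

At each level below $n$, the policy misses all trees but at most one. The roots of that level therefore satisfy the same hypothesis as its leaves, with $y$ increased by $(3/4)^D\delta+D\zeta$. The policy also misses the tree at level $n$, so
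\[
w\le y_0+n(3/4)^D\delta+nD\zeta\le y_0+\tfrac\delta4+\tfrac\delta4=\rho w-\tfrac\delta2 .
\]
Here we used $(3/4)^D\le1/(4r)$, $nDc=\delta/8$ and $nD\le h/12$. Thus $w\le-\hat J\delta/2\le-W_\beta$, a contradiction.
\end{proof}

\subsection{Number of rounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Regarding part (i), we have $N^2\le36\kappa/r$, so $2^{12}N^2\delta\le1/4$. Also $\delta/h\le c$. By Lemma~\ref{lem:pen}, all rewards belong to $\mathcal F_{c,1}$, and they take values in $[0,1]$ after the shift. Each $\uF_s(v,\cdot)$ is the reward plus an affine function, so Assumption~\ref{ass} holds. Finally, $|S|\le4KDb^{4D+1}$ and $K\le H$.

Regarding part (ii), it suffices to show that a deterministic algorithm with
\[
T=(K-1)N/2=\Omega\big(\hat J\sqrt{\kappa r}/\log\kappa\big)
\]
rounds succeeds with probability less than $1/2$ on the random instance.

\emph{Step 1: each edge reveals at most one piece per round.} A query $(s,(t,x))$ \emph{touches} edge $(s,j)$ if $t_j>1/2$. It touches at most one edge. Let $\nu_\tau(s,j)$ count the rounds among the first $\tau$ in which $(s,j)$ is touched. The \emph{truncated oracle} answers in round $\tau$ after deleting all pieces~\eqref{eq:piece} with $i>\nu_\tau(s,j)$.

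Run the algorithm with this oracle. Neither the event $\nu_{\tau-1}(s,j)<i$ nor, on that event, the queries of round $\tau$ depend on $u_{s,j,i}$. For a fixed $x$ in the unit ball, Hoeffding's inequality gives $|u_{s,j,i}\cdot x|\le\eta/4$ except with probability $2e^{-M\eta^2/32}$. The numbers of queries and pieces do not depend on $M$. So, for large $M$, the following holds with probability at least $15/16$: every query $(s,(t,x))$ in a round $\tau\le T$ satisfies
\[
|u_{s,j,i}\cdot x|\le\eta/4\qquad\text{for all $j$ and all }i>\nu_{\tau-1}(s,j).
\]
Assume this event, and consider a query and a deleted piece $(j,i)$ at the queried node. If the query does not touch $(s,j)$, then the piece is at most $-3\eta/4$. If it does, then $\nu_{\tau-1}(s,j)<\nu_\tau(s,j)<i$, and the piece lies at least $\eta/2$ below the retained piece $(j,\nu_\tau(s,j))$. By Lemma~\ref{lem:pen}(iii), the truncated and true oracles produce the same run.

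\emph{Step 2: the levels are discovered in order.} Give level $i\in[n]$ of block $\beta$ the index $k=(\beta-1)n+i\in[K]$. Let $\mathcal E_k$ be the set of open edges at this level, over all slots. Let $\Lambda_k=(\lambda_{\beta,\chi,i})_\chi$ if $i<n$, and $\Lambda_k=\sigma_\beta$ if $i=n$. The variables $\Lambda_k$ are independent. The set $\mathcal E_k$ consists of one path in each of at most $2Db$ trees. The trees are determined by $\Lambda_k$. For $k\ge2$, the final leaf of each path is determined by $\Lambda_{k-1}$ and is uniformly distributed.

Let $\mathcal R_k$ be the run with the truncated oracle when only $\mathcal E_1,\ldots,\mathcal E_k$ are open. We regard the algorithm as idle after round $T$. This run depends only on the vectors $u$ and on $\Lambda_1,\ldots,\Lambda_k$. For $k\ge2$, call an edge \emph{$k$-heavy} if $\mathcal R_{k-2}$ touches it in more than $N/2$ of its first $(k-1)N/2$ rounds. Each node has at most $QK$ such edges, and they are independent of $(\Lambda_{k-1},\Lambda_k)$. Hence the probability that some $\mathcal E_k$ contains a $k$-heavy edge is at most
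\[
K\cdot2Db\cdot\frac{DQK}{b^2}=\frac1{16}.
\]

Suppose that this does not happen. We claim that $\mathcal R_k$ and $\mathcal R_{k-1}$ agree during the first $kN/2$ rounds. Their oracles differ only in the pieces $N+1$ of the edges in $\mathcal E_k$. Such a piece is used only after its edge has been touched in $N+1$ rounds, so the claim holds for $k=1$. For $k\ge2$, the induction hypothesis shows that $\mathcal R_{k-1}$ touches each edge of $\mathcal E_k$ in at most $N/2$ of its first $(k-1)N/2$ rounds. It therefore touches it in at most $N$ of its first $kN/2$ rounds. This proves the claim.

\emph{Step 3: the output.} By Steps 1 and 2, with probability at least $7/8$ the output of the algorithm equals that of $\mathcal R_{K-2}$. The latter is independent of $(\Lambda_{K-1},\Lambda_K)$.

By Lemma~\ref{lem:val}, a vector within $c$ of $V^*$ identifies the live gates of block $B$, and hence $\Lambda_K=\sigma_B$. An independent vector does so with probability at most $b^{-2D}$. By the same lemma, a $c$-optimal policy does not miss the tree rooted at the live gate $(B,(1,(\sigma_B)_1))$. The open path in that tree is uniform, and each node gives probability at least $3/4$ to at most one edge. So an independent policy succeeds with probability at most $D/b^2$. The total success probability is at most $1/8+b^{-2D}+D/b^2<1/2$.
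\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item \emph{(Ordinary MDPs)}: For $\omega=0$ the instances are MDPs with known affine transitions, and the lower bound is $\min\{\kappa,\sqrt{H\kappa}\}/\log\kappa$. Thus the order $\sqrt{H\kappa}$ of~\cite{Lan} is optimal in the Euclidean setting when $\kappa\ge H$. When $\kappa\le H$, the unaccelerated method of Theorem~\ref{thm:upper}(iii) is optimal. Both statements hold up to logarithms.
\item \emph{(Comparison with the literature)}: Chains of random affine pieces come from Nemirovski~\cite{Nem}, and their local smoothing from~\cite{GuN,DG}. Step 2 is a pointer-chasing argument in the spirit of~\cite{NW}. Our addition is the network of trees and rooms, which forces many such programs to be solved in sequence. Lower bounds in~\cite{GG} concern a class of iterations with exact Bellman updates and do not involve $\kappa$. Acceleration also fails for objectives that are smooth only relative to entropy~\cite{AO}. Here, in contrast, each policy problem is Euclidean and can be accelerated by itself.
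\item \emph{(Scope)}: The instances have high-dimensional actions and quasi-polynomially many states. They rule out better bounds that are dimension-free and polylogarithmic in $|S|$. The theorem counts rounds. It does not assert that $|S|\mathcal T$ queries are needed when states are queried one at a time, as in~\cite{DJLPY}. The instances also satisfy the hypotheses of Theorem~\ref{thm:pivot} with $L_P=0$ when $Q\ge2D+1$. So that theorem is tight up to logarithms for such $Q$ and $J_1\kappa\ge H$.
\end{enumerate}
\end{remark}

\section{Conclusions}

For IMDPs with smooth and strongly concave policy problems and accuracy $\varepsilon\le1/\kappa$, the worst-case number of rounds lies between $\Omega(\mathcal T/\log\kappa)$ and $O(\mathcal T\log(H/\varepsilon))$. The upper bound is attained by a feedback interconnection whose controller has memory of order $\min\{\kappa,H/J\}$. Ambiguity limits how long the controller can usefully remember, and this determines how many gradient steps each value update needs. We have not closed the logarithmic gap, and we do not know whether the Hellinger parameter can replace the unassigned mass in Theorem~\ref{thm:pivot}.

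\end{document}
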